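# Escaping Collapse Without a Filter: The Exact Price of Unverified Weak Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin et al. (2025) showed that a labeler that is right on an unknown $\beta$ fraction of each batch can train a language model to error $\varepsilon$ in $O(\log(1/\varepsilon)/\beta)$ iterations. Their procedure relies on a filter that never accepts a wrong response. We ask what can be done with no filter at all. Suppose that each prompt has one correct answer, and that the labeler gives no particular wrong answer with probability above $\rho\le 1/2$. We prove that the error can be driven to zero, at a rate independent of the number of prompts, if and only if $\beta>\rho$. The optimal number of iterations is then $(1+o(1))\log^2(1/\varepsilon)/(2I(\beta,\rho))$, for an explicit function $I$. It is attained by weighting recent labels more heavily and using the model's own confidence in place of the filter. If the labeler accepts weighted prompts, the square on the logarithm disappears. For $\beta\le 3/4$ we determine both complexities up to absolute constants.

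## 1 Introduction

Large language models (LLMs) are increasingly trained on data of uncertain quality, including their own outputs. Without curation, this can lead to model collapse (Shumailov et al., 2024). Amin et al. (2025) proved that little curation is needed. Their only source of new answers is a *weak labeler*, which is correct on a $\beta$ fraction of any set of prompts. The labeler chooses which prompts to get right, and does not say which they are.

Their theorem also uses a *filter*, which recognizes some correct responses and rejects every incorrect one. The filter lets the algorithm withdraw solved prompts, so that the labeler has to work on the others. Many tasks have no such filter. Can a weak labeler be boosted when nothing it says can be checked?

Repeating the questions and taking a vote does not work, because the labeler may get the same prompts right every time. Some assumption about its mistakes is also needed, since a wrong answer that is always repeated looks like a right one. We assume that the mistakes are *diffuse*: on each call, any particular wrong answer has probability at most $\rho$. This places no lower bound on the chance that a given prompt is answered correctly.

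We show that $\beta>\rho$ is exactly the condition under which the filter can be removed, and we find the optimal number of iterations, including its leading constant (Theorem 5). The optimal procedure repeats three steps:

1. Label the active prompts.
2. Retrain, giving the new labels more weight than the old ones.
3. Retire each prompt on which the model gives some response probability close to $\beta$.

**Connection to Boosting.** AdaBoost reweights its examples, while the algorithm of Amin et al. only includes or excludes each prompt from the labeler's input. Without a filter, this difference determines the rate. Subsets require order $\log^2(1/\varepsilon)$ calls, while weights require order $\log(1/\varepsilon)$ (Theorem 6). With weights and binary answers, we obtain AdaBoost's bound without seeing a true label. With weights and $\rho\le\beta^2$, we obtain the bound of Amin et al. without a filter.

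## 2 Related work

**Weak Data and Verification.** The closest work is Amin et al. (2025), whose learner and labeler we use. Their algorithm also gives later labels more weight, and their proof turns on the model's accuracy on a prompt reaching $\beta$. We make an observable version of that threshold into a stopping rule. Rajaraman et al. (2026) use boosting to reduce the cost of demonstrations, assuming an exact outcome verifier. Feng et al. (2024) and Rad et al. (2026) analyze imperfect verifiers. Amin et al. (2026) learn from unverified mixtures of true and model-generated labels. There, each label comes from the true source independently with a fixed probability, so the source cannot avoid hard examples.

**Self-Consistency.** Agreement between samples is widely used in place of verification (Wang et al., 2023; Huang et al., 2023). Cordero-Encinar and Duncan (2025) and Ota et al. (2026) give martingale tests that certify the most likely answer of a fixed distribution. That answer is correct only if the source already favors the truth on the prompt in question. Our labeler has only an average guarantee, and the algorithm must force it to favor the truth on almost every prompt in turn.

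**Crowdsourcing and Boosting.** Karger et al. (2014) infer answers from workers whose reliability is the same across tasks. Khetan and Oh (2016) allow tasks of different fixed difficulties. Both count individual responses, while we count batches given to a labeler that reallocates its accuracy on every call. The basic martingale booster of Long and Servedio (2005) routes examples without consulting their labels. It assumes an advantage on the positive and negative examples separately.

## 3 Preliminary Notation

**Datasets.** Let $P$ be a set of $n$ prompts and $\mathcal Y$ a countable set of responses. Each prompt $x$ has one correct response $y^*(x)$, such as the final answer to a math problem. A dataset $D$ assigns nonnegative weights to pairs $(x,y)$, and $D(y|x)$ is the share of the weight at $x$ that lies on $y$. The dataset $D\uplus\lambda D'$ has weights $D+\lambda D'$. The symbol $\bot\notin\mathcal Y$ means "no answer".

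**Rates.** Logarithms are natural unless marked, and $L=\log(1/\varepsilon)$. Let
$$\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\qquad \psi(s)=\log(1-\rho+\rho e^s).$$
The ratio $\psi(s)/s$ increases strictly from $\rho$ to $1$ on $(0,\infty)$. For $0<\rho<\beta<1$, let $\theta>0$ solve $\psi(\theta)=\beta\theta$, and define
$$I(\beta,\rho)=\int_0^\theta\Big(\beta-\frac{\psi(s)}s\Big)\,ds .$$
This quantity is positive and continuous in $\beta$.

## 4 Problem Setting

### 4.1 Strong Learning

We keep the idealized learner of Amin et al. (2025).

**Definition 1 (Strong Learner).** Given a dataset $D$, $\mathtt{learner}(D)$ returns an LLM $g$ with $g(y|x)=D(y|x)$ at every prompt in $D$.

### 4.2 Data Generation

A *query* is a weight function $w:P\to[0,\infty)$, and we write $w(S)=\sum_{x\in S}w(x)$. A *set query* has weights in $\{0,1\}$. The labeler returns a response $a(x)$ for every $x$ with $w(x)>0$. It may be randomized, have memory, and know $y^*$. The *history* consists of the earlier queries and responses, together with the current query.

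**Definition 2 ($\beta$-weak Labeler).** A labeler is *strictly $\beta$-weak* if every call satisfies
$$\sum_x w(x)\mathbf 1\{a(x)=y^*(x)\}\ \ge\ \beta\,w(P).$$
It is *$\beta$-weak* if this holds in expectation given the history.

For set queries, the strict condition is that of Amin et al. Our upper bounds need only the condition in expectation, and our lower bounds use strict labelers. So the results hold under either definition.

**Definition 3 ($\rho$-diffuse Labeler).** A labeler is *$\rho$-diffuse* if, for every call, every queried prompt $x$ and every $y\ne y^*(x)$,
$$\Pr[a(x)=y\mid\text{history}]\le\rho .$$

No independence is assumed across prompts or calls. As an example, suppose the labeler solves a fraction $b>0$ of each batch, of its own choosing, and guesses uniformly among $m\ge2$ options on the rest. Then $\rho=1/m$ and $\beta=\rho+b(1-\rho)>\rho$.

### 4.3 Objective

An algorithm knows $\beta$, $\rho$ and $\varepsilon$. It makes $T$ adaptive calls to the labeler and has no other access to $y^*$. It may be randomized, and it outputs a response $\hat y(x)$ for each prompt. Its *error* is
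$$\frac1n\sum_{x\in P}\Pr[\hat y(x)\ne y^*(x)].$$
Appendix B explains how to pass between $\hat y$ and a final LLM.

Let $T_{\rm wt}$ be the least $T$ such that, for every $P$ and $\mathcal Y$, some algorithm has error at most $\varepsilon$ for all $y^*$ and all $\beta$-weak, $\rho$-diffuse labelers. Define $T_{\rm set}$ in the same way for algorithms that make only set queries. As in Amin et al., the number of iterations may not grow with $n$.

## 5 Algorithm

Algorithm 1 uses only set queries. Choose $\eta>0$ so that $I_\eta=I(\beta,\rho)-2\eta\theta$ is positive, which implies $2\eta<\beta$. Set
$$H=(1+2\eta)L,\qquad T=\Big\lfloor\frac{H^2-\eta^2L^2}{2I_\eta}\Big\rfloor,\qquad \Lambda_t=\exp\Big(H-\sqrt{H^2-2I_\eta t}\Big),$$
and let $\lambda_t=\Lambda_t-\Lambda_{t-1}$. Note that $\Lambda_0=1$.

> **Algorithm 1: Training with confidence in place of a filter**
>
> 1. Let $P_0=P$ and $\mathcal D_0=\{(x,\bot):x\in P\}$.
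> 2. For $t=1,\dots,T$:
>    - Query $P_{t-1}$, obtaining $D_t=\{(x,a_t(x)):x\in P_{t-1}\}$.
>    - Let $\mathcal D_t=\mathcal D_{t-1}\uplus\lambda_tD_t$ and $g_t=\mathtt{learner}(\mathcal D_t)$.
>    - For each $x\in P_{t-1}$, if some $y\in\mathcal Y$ has $g_t(y|x)\ge\beta-\eta$, set $\hat y(x)=y$ and retire $x$.
>    - Let $P_t$ be the set of prompts not yet retired.
> 3. Output $\hat y$, with arbitrary values on $P_T$.

Our second algorithm uses weights. Its subroutine runs a one-sided version of the sequential test of Wald (1945) on all responses at once.

**Definition 4 (Confirmation).** Let $h=\log\frac1{\rho\delta}$. The procedure $\mathtt{confirm}(w,\delta)$ starts with scores $Z(x,y)=0$ and makes $\lceil 8h/\mathrm{kl}(\beta,\rho)\rceil$ calls. Each call queries $w$, restricted to the prompts not yet confirmed in this run. For each queried $x$, it adds $\log\frac\beta\rho$ to the score of the response received, and $\log\frac{1-\beta}{1-\rho}$ to every other score. When $Z(x,y)\ge h$, the prompt $x$ is *confirmed with response $y$*.

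> **Algorithm 2: Boosting by confirmations**
>
> 1. Let $N(x)=0$ for all $x\in P$.
> 2. Repeat $J=\lceil2\log_2(1/\varepsilon)\rceil$ times:
>    - Run $\mathtt{confirm}(w,1/105)$ afresh, with $w(x)=4^{-N(x)}$.
>    - Increase $N(x)$ by one for each prompt confirmed in this run.
> 3. For each $x$, output the response confirmed most often, breaking ties arbitrarily.

## 6 Main results

The first theorem gives the exact asymptotic cost of training from set queries.

**Theorem 5.** *Fix $0<\rho\le1/2$ and $\rho<\beta<1$. As $\varepsilon\to0$,*
$$T_{\rm set}=(1+o(1))\,\frac{\log^2(1/\varepsilon)}{2I(\beta,\rho)} .$$
*Algorithm 1 attains this bound when $\eta\to0$ sufficiently slowly.*

*Proof sketch.* On every active prompt, the model gives the correct response probability below $\beta-\eta$. New labels have average accuracy at least $\beta$, so the total weighted shortfall from $\beta$ does not grow in expectation. Each active prompt contributes at least $\eta\Lambda_t$ to this shortfall. Hence the active fraction is $O(1/\Lambda_t)$.

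Faster growth of $\Lambda_t$ retires prompts sooner, but makes the model's confidence depend on fewer labels. If $\log\Lambda_t$ grows at rate $\kappa$, a wrong response reaches the threshold with probability at most about $e^{-I/\kappa}$. When the active fraction is $e^{-u}$, we can afford $\kappa\approx I/(L-u)$. The total time is then $\int_0^L(L-u)\,du/I=L^2/(2I)$.

For the lower bound, order the prompts from hardest to easiest. The labeler answers the prompt at quantile $v$ of each query with accuracy about $\psi'(\theta v)$. Weight the information released about the $x$-th prompt by $1/x$. Then no set query releases much more than $I$ in total, while error $\varepsilon$ requires about $L^2/2$. ∎

The second theorem is uniform in the parameters and covers weighted queries.

**Theorem 6.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $0<\rho\le1/2$.*

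*(a) If $\rho<\beta\le3/4$ then, with absolute implied constants,*
$$T_{\rm set}=\Theta\!\left(\frac{\log(1/\varepsilon)\,\log(1/(\rho\varepsilon))}{\mathrm{kl}(\beta,\rho)}\right),\qquad T_{\rm wt}=\Theta\!\left(\frac{\log(1/\varepsilon)\,\log(1/\rho)}{\mathrm{kl}(\beta,\rho)}\right).$$
*Algorithm 2 attains the second bound.*

*(b) If $\beta\le\rho$ then $T_{\rm set}=T_{\rm wt}=\infty$.*

Appendix A contains complete proofs of both theorems.

### 6.1 Relationship to Boosting

Theorem 6 connects the two rates that Amin et al. compare.

For binary answers, take $\rho=1/2$ and $\beta=1/2+\Delta$. The labeler is then a weak learner with edge $\Delta$ that is never worse than a coin on any example. We get $T_{\rm wt}=\Theta(L/\Delta^2)$, which is the bound of AdaBoost (Freund and Schapire, 1997). Our lower bounds use only two responses in this case.

For open-ended answers, suppose $\rho\le\beta^2$. The inequalities
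$$\beta\log(\beta/\rho)-\beta+\rho\le\mathrm{kl}(\beta,\rho)\le\beta\log(\beta/\rho)$$
give $\mathrm{kl}(\beta,\rho)=\Theta(\beta\log(1/\rho))$ for $\beta\le3/4$. So $T_{\rm wt}=\Theta(L/\beta)$, which is the bound that Amin et al. obtain with a filter. If also $\rho\le\varepsilon$, then set queries achieve the same rate.

## 7 Conclusion & Future Work

Weak data can be boosted without verification when the labeler's average accuracy exceeds the probability of any single wrong answer. Under a suitable weighting of the training data, the model's own confidence is an asymptotically optimal rule for choosing which set of prompts to label next.

We have not determined the leading constant for weighted queries. Our results also concern a fixed prompt set with one correct answer per prompt. Generalization to new prompts, tasks with many correct answers, and experiments with trained models remain to be studied.

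## A Theoretical Analysis

We allow empty queries, so every procedure makes a fixed number of calls. Sections A.1–A.3 prove the upper bounds, and Sections A.4–A.6 prove the lower bounds.

### A.1 Controlling all wrong responses

We use the inequality of Ville (1939): a nonnegative supermartingale that starts at $m$ ever reaches $z$ with probability at most $m/z$.

**Lemma 7.** *Fix a prompt $x$, a starting time, and numbers $s_1,s_2,\ldots\ge0$. Let $b_1,b_2,\ldots$ be the responses of a $\rho$-diffuse labeler to $x$ in the subsequent calls, with $b_i=\bot$ if $x$ is not queried. Conditional on the queries and responses up to the starting time,*
$$\Pr\Big[\exists t,\ \exists y\in\mathcal Y\setminus\{y^*(x)\}:\ \sum_{i\le t}\big(s_i\mathbf 1\{b_i=y\}-\psi(s_i)\big)\ge h\Big]\le\frac{e^{-h}}\rho .$$

*Proof.* All sums over $y$ below range over wrong responses. Let
$$V_t(y)=\sum_{i\le t}s_i\mathbf 1\{b_i=y\},\qquad U_t=\frac1\rho+\sum_y\big(e^{V_t(y)}-1\big).$$
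Let $p_y$ be the probability that $b_t=y$ given the history. Since $p_y\le\rho$ and $\sum_yp_y\le1$,
$$\begin{aligned}\mathrm E[U_t-U_{t-1}\mid\text{history}]&=(e^{s_t}-1)\sum_yp_ye^{V_{t-1}(y)}\\&\le(e^{s_t}-1)\Big(1+\rho\sum_y\big(e^{V_{t-1}(y)}-1\big)\Big)\\&=\rho(e^{s_t}-1)U_{t-1}.\end{aligned}$$
So $U_t\exp(-\sum_{i\le t}\psi(s_i))$ is a nonnegative supermartingale that starts at $1/\rho$. Also $U_t\ge e^{V_t(y)}$ for every wrong $y$. Ville's inequality gives the claim. ∎

### A.2 Upper bound in Theorem 5

Fix $\eta$, and assume $L\ge I_\eta/\eta^2$. The derivative of $\log\Lambda_t$ with respect to $t$ is
$$\kappa_t=\frac{I_\eta}{H-\log\Lambda_t},$$
which is increasing. The choice of $T$ gives $H-\log\Lambda_T\ge\eta L$. So for $1\le i\le t\le T$,
$$\frac{\lambda_i}{\Lambda_i}\le\log\frac{\Lambda_i}{\Lambda_{i-1}}\le\kappa_t\le\eta. \tag{1}$$
For $x\in P_{t-1}$ and $y\in\mathcal Y$, Definition 1 gives $g_t(y|x)=W_t(x,y)/\Lambda_t$, where
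$$W_t(x,y)=\sum_{i\le t}\lambda_i\mathbf 1\{a_i(x)=y\}.$$

**Lemma 8.** *For $0\le t\le T$ we have $\mathrm E|P_t|\le n/(\eta\Lambda_t)$.*

*Proof.* Write $W^*_t(x)=W_t(x,y^*(x))$, and let
$$\Phi_t=\sum_{x\in P_t}\big(\beta\Lambda_t-W^*_t(x)\big).$$
If $x\in P_{t-1}$ then (1) gives $W_t^*(x)\le(\beta-\eta)\Lambda_{t-1}+\lambda_t\le\beta\Lambda_t$. So the terms removed in iteration $t$ are nonnegative, and
$$\Phi_t\le\Phi_{t-1}+\lambda_t\sum_{x\in P_{t-1}}\big(\beta-\mathbf 1\{a_t(x)=y^*(x)\}\big).$$
By Definition 2, $\mathrm E\Phi_t\le\Phi_0=\beta n$. By the retirement rule, $\Phi_t\ge\eta\Lambda_t|P_t|$. ∎

**Lemma 9.** *In each iteration $t$, the expected fraction of prompts retired with a wrong response is at most $2e^{\theta-H}/(\rho\eta^2)$.*

*Proof.* Let $r$ be the largest index with $\Lambda_r\le\eta\Lambda_t$, or $r=0$ if there is none. Then $r<t$. By (1) and $\eta<1/2$, we have $\Lambda_r\ge\eta\Lambda_t/2$ in either case. Lemma 8 gives
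$$\mathrm E|P_r|\le\frac{2n}{\eta^2\Lambda_t}. \tag{2}$$
Write $\kappa=\kappa_t$ and $u_i=\theta\Lambda_i/\Lambda_t$, and let $s_i=(u_i-u_{i-1})/\kappa$ for $r<i\le t$.

Suppose $x$ is retired in iteration $t$ with a wrong response $y$. Then $x\in P_r$. Iterations $1,\dots,r$ contribute at most $\eta\Lambda_t$ to $W_t(x,y)$, so
$$\sum_{i=r+1}^ts_i\mathbf 1\{a_i(x)=y\}\ge\frac{(\beta-2\eta)\theta}\kappa. \tag{3}$$
Let $f(s)=\psi(s)/s$, which is increasing with values in $[0,1]$. By (1), $s_i\le u_i$ and $u_i-u_{i-1}\le\kappa\theta$. Comparing a right Riemann sum with its integral gives
$$\sum_{i=r+1}^t\psi(s_i)\le\frac1\kappa\sum_{i=r+1}^t(u_i-u_{i-1})f(u_i)\le\frac1\kappa\int_0^\theta f(s)\,ds+\theta. \tag{4}$$
Subtracting (4) from (3),
$$\sum_{i=r+1}^t\big(s_i\mathbf 1\{a_i(x)=y\}-\psi(s_i)\big)\ge\frac{I_\eta}\kappa-\theta=H-\log\Lambda_t-\theta .$$
Condition on the first $r$ iterations. By Lemma 7, this inequality holds for some wrong $y$ with probability at most $\Lambda_te^{\theta-H}/\rho$. Sum over $x\in P_r$ and apply (2). ∎

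We can now finish the upper bound. The choice of $T$ gives $H^2-2I_\eta T\le\eta^2L^2+2I_\eta$, so $\log\Lambda_T\ge(1+\eta)L-\sqrt{2I_\eta}$. By Lemmas 8 and 9, the error is at most
$$\frac{e^{\sqrt{2I_\eta}}}\eta\,\varepsilon^{1+\eta}+\frac{2e^\theta T}{\rho\eta^2}\,\varepsilon^{1+2\eta}.$$
Since $T\le(1+2\eta)^2L^2/(2I_\eta)$, this is at most $\varepsilon$ for all small $\varepsilon$. Letting $\eta\to0$ gives
$$\limsup_{\varepsilon\to0}\frac{T_{\rm set}}{L^2}\le\frac1{2I(\beta,\rho)}.$$

### A.3 Upper bounds in Theorem 6

**Lemma 10.** *Conditional on everything that precedes it, a run of $\mathtt{confirm}(w,\delta)$ has the following properties.*

- *(a) It makes at most $9\log(1/(\rho\delta))/\mathrm{kl}(\beta,\rho)$ calls.*
- *(b) Each prompt is confirmed with a wrong response with probability at most $\delta$.*
- *(c) The expected weight left unconfirmed is at most $w(P)/4$.*

*Proof.* Part (a) follows from $\mathrm{kl}(\beta,\rho)\le\log(1/\rho)\le h$.

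For (b), let $s=\log\frac{\beta(1-\rho)}{\rho(1-\beta)}$, so that $\psi(s)=\log\frac{1-\rho}{1-\beta}$. The score increments are $s\mathbf 1\{a(x)=y\}-\psi(s)$. Lemma 7 bounds the probability by $e^{-h}/\rho=\delta$.

For (c), let $\tau$ be the number of calls and $S_t$ the unconfirmed set after $t$ calls. Scores freeze on confirmation, so none exceeds $h+\log(\beta/\rho)\le2h$. By Definition 2, call $t$ increases $\sum_xw(x)Z(x,y^*(x))$ by at least $\mathrm{kl}(\beta,\rho)\,w(S_{t-1})$ in conditional expectation. Therefore
$$2h\,w(P)\ge\tau\,\mathrm{kl}(\beta,\rho)\,\mathrm E\,w(S_\tau)\ge8h\,\mathrm E\,w(S_\tau).\qquad∎$$

**Set queries.** Run $\mathtt{confirm}$ with $\delta=\varepsilon/4$ a total of $\lceil\log_4(2/\varepsilon)\rceil$ times, each time on the prompts that have never been confirmed. Output the confirmed responses. After $j$ runs, the expected fraction remaining is at most $4^{-j}$. So the error is at most $\varepsilon/2+\delta\sum_{j\ge0}4^{-j}<\varepsilon$.

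**Weighted queries.** In Algorithm 2, let $B(x)$ count the wrong confirmations of $x$. By Lemma 10(c), each run multiplies the expected total weight by at most $\frac14+\frac34\cdot\frac14=\frac7{16}$. By Lemma 10(b), each run multiplies $\mathrm E\,16^{B(x)}$ by at most $1+\frac{15}{105}=\frac87$.

The output can be wrong only if $2B(x)\ge N(x)$. Taking $x$ uniform in $P$ and applying Cauchy–Schwarz, the error is at most
$$\mathrm E\big[4^{B(x)}2^{-N(x)}\big]\le\sqrt{\mathrm E\,16^{B(x)}\cdot\mathrm E\,4^{-N(x)}}\le2^{-J/2}\le\varepsilon .$$

In both cases, Lemma 10(a) gives the number of calls claimed in Theorem 6(a).

### A.4 Constructing hard labelers

Let $K=\lfloor1/\rho\rfloor\ge2$ and $\mathcal Y=\{0,1,\dots,K\}$. Define a guessing distribution by $\nu(y)=\rho$ for $y\in[K]$ and $\nu(0)=1-K\rho<\rho$.

For $y\in[K]$ and $\pi\in[\rho,1)$, let $\nu_{y,\pi}$ give probability $\pi$ to $y$, and probability $\nu(z)\frac{1-\pi}{1-\rho}\le\rho$ to each $z\ne y$. Then $\nu_{y,\rho}=\nu$, and the relative entropy of $\nu_{y,\pi}$ with respect to $\nu$ is $\mathrm{kl}(\pi,\rho)$.

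Both lower bounds use a *scheme* of the following form, with an integer parameter $M\ge1$.

- Each prompt has hidden variables, including $y^*(x)\in[K]$. They are drawn independently across prompts.
- A public *record* contains the queries, responses and announcements. For the analysis, it also contains the algorithm's random coins, which the scheme does not use.
- Prompts start *closed*. The scheme may *open* a prompt, based on the record and on that prompt's hidden variables. It then announces the correct response, and answers that prompt correctly from then on.
- On receiving a query, the scheme first opens its $M$ heaviest closed prompts, or all of them if there are fewer. Ties follow a fixed order. We call these openings *forced*.
- Each remaining closed prompt is answered independently from some $\nu_{y^*(x),\pi}$. The value $\pi$ depends only on the record and on that prompt's hidden variables.

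The likelihood of a record is a product of factors, each involving the hidden variables of at most one prompt. So the hidden variables remain independent across prompts, given the record.

A scheme has *margin* $\sigma\in(0,1-\beta]$ if, in every call, the queried prompts that are still closed have expected weighted accuracy at least $\beta+\sigma$, given the record. The next lemma turns this average condition into the strict one.

**Lemma 11.** *Suppose a scheme has margin $\sigma$, with $Te^{-8\sigma^2M}\le\varepsilon/2$ and $n\ge2TM/\varepsilon$. Consider a $T$-call algorithm with error at most $\varepsilon$ against all strictly $\beta$-weak, $\rho$-diffuse labelers, and run it against the scheme. Let $e_x$ be the probability that $x$ is forced open or that $\hat y(x)\ne y^*(x)$. Then $\sum_xe_x\le2\varepsilon n$.*

*Proof.* Consider one call, and let $C$ be the set of queried prompts that are still closed after the forced openings. If $C$ is empty, all responses are correct.

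Otherwise, let $u=\max_{x\in C}w(x)$. The open prompts have weight at least $Mu$. So the correct weight has conditional mean at least $\beta w(P)+\sigma(Mu+w(C))$. Also $\sum_{x\in C}w(x)^2\le u\,w(C)$. By Hoeffding's inequality, the strict condition fails with probability at most
$$\exp\Big(-\frac{2\sigma^2(Mu+w(C))^2}{u\,w(C)}\Big)\le e^{-8\sigma^2M}.$$

For each $y^*$, define a labeler that simulates the scheme conditioned on $y^*$. If the proposed responses ever violate the strict condition, it answers that call and all later calls correctly. This labeler is strictly $\beta$-weak. It is also $\rho$-diffuse, even given its internal state before the call, because the correction only removes wrong responses.

Averaged over $y^*$, this labeler departs from the scheme with probability at most $\varepsilon/2$. So the algorithm has error at most $3\varepsilon/2$ against the scheme. Finally, at most $TM\le\varepsilon n/2$ prompts are forced open. ∎

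### A.5 Lower bound in Theorem 5

The next lemma uses a change of measure that is standard in bandit lower bounds (see Kaufmann et al., 2016). The harmonic weights in (5) are what allow it to handle every sequence of set queries.

**Lemma 12.** *Let $0<\eta<1/4$. Let $\pi:(0,1]\to[\rho,1)$ be nondecreasing, and suppose that*
$$\rho+(1-\eta)\Big(\int_0^1\pi(v)\,dv-\rho\Big)>\beta,\qquad A:=\int_0^1\mathrm{kl}(\pi(v),\rho)\,\frac{dv}v\in(0,\infty).$$
*Then*
$$A\,T_{\rm set}\ge(1-3\eta)\frac{L^2}2-L\log\frac2{\eta^2}-2 .$$

*Proof.* Assume that $T=T_{\rm set}$ is finite, and let $P=[n]$. Let $y^*(x)=2$ with probability $\eta^2$, and $y^*(x)=1$ otherwise.

In each call, after the forced openings, list the $m$ closed prompts of the query in increasing order. Give the $j$-th one the value
$$\pi_j=m\int_{(j-1)/m}^{j/m}\pi(v)\,dv .$$
Answer it from $\nu_{1,\pi_j}$ if its correct response is $1$, and from $\nu$ otherwise. After the call, open each closed prompt whose posterior probability of $y^*(x)=2$ exceeds $\eta$. This posterior is a function of the prompt's own responses and values $\pi_j$.

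Given the record, the $j$-th prompt is answered correctly with probability at least $\rho+(1-\eta)(\pi_j-\rho)$. The values $\pi_j$ average to $\int_0^1\pi$. So on set queries the scheme has a positive margin that does not depend on $M$ or $n$. Choose $M$, and then any large $n$, as in Lemma 11.

*Information released.* Let $k_x$ be the sum of $\mathrm{kl}(\pi_j,\rho)$ over the calls in which $x$ is answered while closed. If $x$ is the $j$-th prompt in a call then $x\ge j$. By convexity,
$$\frac{\mathrm{kl}(\pi_j,\rho)}x\le\frac mj\int_{(j-1)/m}^{j/m}\mathrm{kl}(\pi(v),\rho)\,dv\le\int_{(j-1)/m}^{j/m}\mathrm{kl}(\pi(v),\rho)\,\frac{dv}v .$$
Summing over prompts and calls gives
$$\sum_x\frac{k_x}x\le TA. \tag{5}$$

*Information needed.* Fix $x$, and let $\Pr_i$ and $\mathrm E_i$ denote conditioning on $y^*(x)=i$. Let $G$ be the event that $x$ is never opened and $\hat y(x)=1$.

The posterior rule opens $x$ with probability at most $\eta$, because $\eta$ times this probability is at most $\Pr[y^*(x)=2]=\eta^2$. Therefore
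$$(1-\eta^2)\Pr\nolimits_1[G]\ge1-\eta^2-\eta-e_x,\qquad\Pr\nolimits_2[G]\le e_x/\eta^2. \tag{6}$$

Let $Q$ be the law of the process in which $y^*(x)=1$, but $x$ is answered from $\nu$ while it is closed. All other rules stay the same. By the chain rule, the relative entropy of $\Pr_1$ with respect to $Q$ is $\mathrm E_1k_x$. Until $x$ is opened, the record evolves identically under $Q$ and $\Pr_2$, so $Q[G]=\Pr_2[G]$. The data processing inequality gives
$$\mathrm E_1k_x\ge\mathrm{kl}\big(\Pr\nolimits_1[G],\Pr\nolimits_2[G]\big)\ge\Pr\nolimits_1[G]\log\frac1{\Pr_2[G]}-\log2 .$$
Suppose $e_x\le\eta^2$. Multiplying by $1-\eta^2$ and using (6), we obtain
$$\mathrm Ek_x\ge(1-3\eta)\log\frac{\eta^2}{e_x}-\log2. \tag{7}$$
In particular $e_x>0$. If $e_x>\eta^2$, then (7) holds because its right side is negative.

*Combining the bounds.* Since $\log z\le z$,
$$\log\frac1{e_x}\ge\log\frac x{\varepsilon n}-\frac{xe_x}{\varepsilon n}.$$
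Divide (7) by $x$ and sum over $\varepsilon n<x\le n$. By (5) and Lemma 11,
$$TA\ge(1-3\eta)\sum_{\varepsilon n<x\le n}\frac1x\log\frac x{\varepsilon n}-\log\frac2{\eta^2}\sum_{\varepsilon n<x\le n}\frac1x-2 .$$
As $n\to\infty$, the two sums tend to $L^2/2$ and $L$. ∎

To finish Theorem 5, take $\beta'\in(\beta,1)$, and let $\theta'>0$ solve $\psi(\theta')=\beta'\theta'$. Choose $\pi(v)=\psi'(\theta'v)$. Then $\int_0^1\pi=\beta'$, so Lemma 12 applies for all small $\eta$. The identity $\mathrm{kl}(\psi'(s),\rho)=s\psi'(s)-\psi(s)$ gives
$$A=\int_0^{\theta'}\Big(\psi'(s)-\frac{\psi(s)}s\Big)\,ds=I(\beta',\rho).$$
Letting $\varepsilon\to0$, then $\eta\to0$, and then $\beta'\downarrow\beta$, we obtain
$$\liminf_{\varepsilon\to0}\frac{T_{\rm set}}{L^2}\ge\frac1{2I(\beta,\rho)}.$$
Together with Section A.2, this proves Theorem 5. ∎

### A.6 Lower bounds in Theorem 6

Assume $\rho<\beta\le3/4$. Let $\Delta=\beta-\rho$ and $\beta_1=\rho+\frac54\Delta\le\frac{15}{16}$. Taylor's formula gives
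$$\mathrm{kl}(\rho+d,\rho)=d^2\int_0^1\frac{(1-u)\,du}{(\rho+ud)(1-\rho-ud)} .$$
Replace $d=\Delta$ by $d=\frac54\Delta$. The factor $\rho+ud$ does not decrease. The factor $1-\rho-ud$ was at least $1/4$ and falls by at most $3/16$, so it keeps at least a quarter of its value. Hence
$$\mathrm{kl}(\beta_1,\rho)\le7\,\mathrm{kl}(\beta,\rho). \tag{8}$$

The next lemma says that a bias toward an unknown response takes a long time to detect. Its proof is a standard truncated second moment argument.

**Lemma 13.** *Let $\mu_m=\frac1K\sum_{y\in[K]}\nu_{y,\beta_1}^{\otimes m}$. If $m\,\mathrm{kl}(\beta_1,\rho)\le(\log K)/128$, then the total variation distance between $\mu_m$ and $\nu^{\otimes m}$ is at most $1/4$.*

*Proof.* If $\log K\le16$, convexity and Pinsker's inequality bound the distance by $\sqrt{m\,\mathrm{kl}(\beta_1,\rho)/2}\le1/4$. So assume $\log K>16$.

Take expectations under $\nu^{\otimes m}$. Let $R_y$ be the likelihood ratio of $\nu_{y,\beta_1}^{\otimes m}$ to $\nu^{\otimes m}$, and let $\tilde R=\frac1K\sum_y\min(R_y,\sqrt K)$. The distance equals
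$$\mathrm E\Big(1-\frac1K\sum_yR_y\Big)_+\le\mathrm E(1-\tilde R)_+\le1-\mathrm E\tilde R+\sqrt{\operatorname{Var}\tilde R}.$$
Since $z\log(1/z)\le1$, we have $\mathrm E[R_y(\log R_y)_+]\le m\,\mathrm{kl}(\beta_1,\rho)+1$. By symmetry among the $K$ responses,
$$1-\mathrm E\tilde R\le\mathrm E\big[R_1\mathbf 1\{R_1>\sqrt K\}\big]\le\frac{m\,\mathrm{kl}(\beta_1,\rho)+1}{\frac12\log K}\le\frac1{64}+\frac18 .$$

Each $R_y$ is an increasing function of the number $X_y$ of occurrences of $y$. For $z\ne y$, the law of $X_z$ given $X_y$ is binomial with $m-X_y$ trials, and so is stochastically decreasing in $X_y$. Hence the summands of $\tilde R$ have nonpositive covariances. Also $\mathrm E\min(R_y,\sqrt K)^2\le\sqrt K$, so $\operatorname{Var}\tilde R\le K^{-1/2}$. The distance is therefore at most $\frac1{64}+\frac18+e^{-4}<\frac14$. ∎

**Weighted queries.** Suppose that $T$ calls suffice. Divide them into $J=\lceil T/\tau\rceil$ epochs of length
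$$\tau=1+\Big\lfloor\frac{\log K}{128\,\mathrm{kl}(\beta_1,\rho)}\Big\rfloor,$$
completing the last epoch with empty queries. Define a scheme as follows.

- Each $y^*(x)$ is uniform on $[K]$.
- Independently for each epoch, each prompt is secretly *hard* with probability $1/16$, and *easy* otherwise.
- At each call, every closed prompt receives a response in the record, whether or not it was queried. The response is drawn from $\nu$ if the prompt is hard, and from $\nu_{y^*(x),\beta_1}$ if it is easy.
- After call $i<\tau$ of an epoch, let $R(x)$ be the likelihood ratio of $\mu_i$ to $\nu^{\otimes i}$ on that epoch's responses to $x$. If $R(x)<1/2$, the scheme opens $x$.
- At the end of each epoch, the scheme opens all easy prompts.

A prompt that is closed at the end of an epoch has always been hard. So its correct response is still uniform on $[K]$, given the record. It follows that, within an epoch, a closed prompt is hard with posterior probability
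$$\frac1{1+15R(x)}<\frac18,$$
where $R(x)=1$ before the first call. Its conditional accuracy is at least $\rho+\frac78\cdot\frac54\Delta=\beta+\frac3{32}\Delta$. So the scheme has margin $3\Delta/32$, and we choose $M$ and $n$ as in Lemma 11.

Let $O$ be the event that the likelihood ratio falls below $1/2$ within $\tau-1$ responses. Splitting according to the first time this happens gives $\mu_{\tau-1}(O)\le\frac12\nu^{\otimes(\tau-1)}(O)$. By Lemma 13, $\nu^{\otimes(\tau-1)}(O)\le1/2$.

Apart from forced openings, a prompt's evolution does not depend on the algorithm. It survives each epoch with probability at least $\frac1{16}\cdot\frac12$. So with probability at least $32^{-J}$, it is either forced open or still closed after $J$ epochs. In the second case, $\hat y(x)$ is wrong with conditional probability at least $1-1/K\ge1/2$.

Thus $e_x\ge\frac12\,32^{-J}$ for every $x$, and Lemma 11 gives $J\ge\log_{32}(1/(4\varepsilon))$. We also have $T>(J-1)\tau$ and $\log K\ge\frac12\log(1/\rho)$. By (8), for $\varepsilon$ below an absolute constant,
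$$T_{\rm wt}=\Omega\!\left(\frac{L\log(1/\rho)}{\mathrm{kl}(\beta,\rho)}\right). \tag{9}$$

**Set queries.** Apply Lemma 12 with $\eta=1/20$, taking $\pi(v)=\rho$ for $v\le1/8$ and $\pi(v)=\beta_1$ otherwise. Its hypothesis holds because $\frac{19}{20}\cdot\frac78\cdot\frac54>1$. By (8), $A\le7\log8\cdot\mathrm{kl}(\beta,\rho)$. So $T_{\rm set}=\Omega(L^2/\mathrm{kl}(\beta,\rho))$ for $\varepsilon$ below an absolute constant. Since $T_{\rm set}\ge T_{\rm wt}$, combining this with (9) proves part (a).

**The threshold.** Suppose $\beta\le\rho$. For every $\beta'\in(\rho,3/4]$, a $\beta'$-weak labeler is also $\beta$-weak. So (9) holds with $\beta'$ on its right side. That side tends to infinity as $\beta'\downarrow\rho$. This proves part (b), and completes the proof of Theorem 6. ∎

## B Additional Discussion

**From Responses to an LLM.** After Algorithm 1, append each pair $(x,\hat y(x))$ to the training data with weight $\Lambda_T/\varepsilon$. The earlier data has weight at most $\Lambda_T$ per prompt. So the strong learner gives $\hat y(x)$ probability at least $1-\varepsilon$, and the resulting LLM has expected error at most $2\varepsilon$. No data has to be deleted. For Algorithm 2, it suffices to train on $\hat y$. Conversely, sampling once per prompt from any final LLM produces an output $\hat y$ with the same expected error. So our lower bounds apply to every training procedure whose only information about $y^*$ comes from the labeler.

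**Systematic Mistakes.** A real labeler may repeat the same wrong answer on some prompts. Suppose Definition 3 fails on an unknown fixed set containing a fraction $\xi$ of the prompts. Lemma 8 and Lemma 10(c) do not use that definition, and Lemma 7 uses it only at the prompt in question. So all of our upper bounds hold with error $\varepsilon+\xi$ and the same number of calls.
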